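# Online Kernel Learning Is Nearly Minimax Optimal Without Independence or a Mixing Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the unregularized online learning algorithm in a reproducing kernel Hilbert space, with a convex Lipschitz loss such as the hinge loss, on a dependent sample. The standard analysis requires the law of a future sample, given the past, to approach the stationary law in total variation. We show that this is unnecessary. For a stationary Markov chain with strong mixing coefficients at most $e^{-m/\tau}$, and in particular for any chain with absolute spectral gap $1/\tau$, the last iterate attains the rate $(\tau/T)^{\beta/(\beta+1)}$ up to logarithmic factors. Here $\beta$ is the exponent of the approximation error. No batch algorithm has a better worst-case rate. The mixing time may be infinite, and neither smoothness nor a capacity condition is assumed. The same method shows that the last iterate keeps the i.i.d. rate under random reshuffling. It also shows that the averaged iterate keeps this rate on every sample that satisfies Hoeffding's inequality, while the last iterate need not. The proofs rest on the fact that the iterates move diffusively, so that a noisy description of them acquires information more slowly than the sample forgets it.**

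***Index Terms*— Approximation error, Markov sampling, online learning, random reshuffling, reproducing kernel Hilbert space (RKHS), strong mixing.**

## I. Introduction

Let $\rho$ be a probability measure on $Z=X\times Y$, where $Y\subseteq\mathbb R$, and let $V:Y\times\mathbb R\to\mathbb R_+$ be a loss that is convex in its second variable. The quality of a predictor $f:X\to\mathbb R$ is its *generalization error*

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho .$$

We write $\mathcal E^*$ for the infimum of $\mathcal E$ over measurable functions. Let $K$ be a kernel on $X$ with RKHS $(\mathcal H_K,\|\cdot\|)$, and put $K_x=K(x,\cdot)$. The learner sees points $z_t=(x_t,y_t)$, $t=1,\dots,T$, each with law $\rho$.

*Definition 1:* Given step sizes $\eta_t>0$, the *online learning algorithm* starts from $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_tV'_-(y_t,f_t(x_t))K_{x_t},\tag{1}$$

where $V'_-$ is the left derivative in the second variable.

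For independent samples, Lin and Zhou [1] proved that the last iterate of (1) has the same capacity-independent rate as Tikhonov regularization [2], up to a logarithm. They named Markov sampling as a direction for further work. Dependence is natural for an online algorithm, whose data often come from a time series, a simulation, or a shuffled file.

Independence enters the analysis through the identity $\mathbb E\,V(y_t,f_t(x_t))=\mathbb E\,\mathcal E(f_t)$. The standard substitute [3], [4] replaces $f_t$ by $f_{t-m}$, with $m$ so large that $z_t$ is almost independent of the past in total variation. The resulting bounds depend on the mixing time, which typically grows with the size of the state space and can be infinite on a function space. The dimension, absent from [1], thus returns through the sample. In contrast, a sample average of one fixed function converges at a speed set by the spectral gap, in any dimension.

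We ask which of these two time scales governs online learning. For a general convex objective the spectral gap is not enough (Example 3). We prove that for kernel methods it is. We obtain the rate of [1], with $T$ replaced by an effective sample size and up to logarithmic factors, in three settings:

1. for the last iterate, on any exponentially strongly mixing Markov chain;
2. for the last iterate, under random reshuffling;
3. for the averaged iterate, on any sample that satisfies Hoeffding's inequality.

The proof combines two estimates. First, if the bias caused by dependence is small, then convexity forces the iterates to move a distance of order $\sqrt m$, rather than $m$, in $m$ steps. Second, if the iterates move in this way, then the bias is small. Indeed, the loss barely notices Gaussian noise added to the iterate, and the noisy increments carry so little information that the sample forgets each of them in time. The second estimate involves a square root, which lets the two close on each other.

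Section II states the results, and Section III compares them with earlier work. Section IV contains the proofs, apart from some elementary lemmas that are proved in the Appendix.

## II. Main Results

Throughout, $\ell=\log(eT)$, and $C,c$ denote positive absolute constants whose values may change.

### A. Assumptions on the Kernel and Loss Function

We assume that $K$ and $V$ are measurable, that $\mathcal H_K$ is separable, that $\sup_yV(y,0)<\infty$, and that

$$K(x,x)\le1,\qquad |V(y,a)-V(y,a')|\le|a-a'|.\tag{2}$$

This includes the hinge, logistic, absolute value and pinball losses. If instead $K(x,x)\le\kappa^2$ and $V$ is $c_V$-Lipschitz, rescaling multiplies the second term in (4), (5) and (6) below by $c_V^2\kappa^2$.

### B. Assumption on the Approximation Error

*Definition 2:* The *approximation error* is

$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|^2\},\qquad\lambda>0 .$$

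*Assumption 1:* There are $\beta\in(0,1]$ and $c_\beta>0$ such that $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

The proofs of our upper bounds use only that $\mathcal E^*\le\inf_{\mathcal H_K}\mathcal E$. The bounds therefore remain true with $\inf_{\mathcal H_K}\mathcal E$ in place of $\mathcal E^*$ throughout.

### C. Assumptions on the Sample

We consider three alternatives to independence.

*Assumption 2.a (Markov sampling):* We have $z_t=\zeta(\xi_t)$, where $\zeta$ is measurable and $(\xi_t)$ is a stationary Markov chain with invariant law $\pi$. For some $\tau\ge1$ and all $m\ge1$,

$$\alpha(m):=\sup_{A,B}\big|\mathbb P(\xi_1\in A,\ \xi_{1+m}\in B)-\pi(A)\pi(B)\big|\le e^{-m/\tau}.$$

Reversibility is not required, and independent observation noise can be included in the state.

*Example 1:* If the transition operator has norm at most $1-\gamma$ on the centered functions in $L^2(\pi)$, we may take $\tau=1/\gamma$. If the chain has mixing time $t_{\rm mix}$, we may take $\tau=2t_{\rm mix}$. The best $\tau$ can be far smaller than $t_{\rm mix}$. The lazy walk on a bounded-degree expander with $N$ vertices has $\tau=O(1)$, while $t_{\rm mix}$ is of order $\log N$.

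For a more extreme case, take the stationary functional autoregression $x_{t+1}=ax_t+\sqrt{1-a^2}\,B_t$, with $0<a<1$ and independent Brownian paths $B_t$ on $[0,1]$. It has $\gamma=1-a$. The quadratic covariation of $x_t$ and $x_{t+m}$ equals $a^m\ne0$, so their joint law is singular with respect to the product law for every $m$.

*Assumption 2.b (random reshuffling):* The measure $\rho$ is the empirical measure of a list of $n$ points. The sample runs through the list in epochs of length $n$, with an independent uniformly random order in each epoch.

*Assumption 2.c (Hoeffding's inequality):* There is $\tau\ge1$ such that, for all $\lambda\in\mathbb R$ and all measurable $g_1,\dots,g_T:Z\to[-1,1]$ with $\int g_t\,d\rho=0$,

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^Tg_t(z_t)\Big)\le\exp(\tau T\lambda^2/2).\tag{3}$$

Condition (3) concerns fixed functions only, and does not depend on the order of the sample.

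*Example 2:* Suppose the sample splits into $\tau$ fixed groups, each consisting of independent points. Then Hölder's inequality gives (3), whatever the dependence between the groups.

Next, let the sample come from any process, not necessarily Markov, whose strong mixing coefficients between past and future are at most $e^{-2am}$. By [5, Th. 1], there are $C_1,C_2$ depending only on $a$ with the following property. For $T\ge4$, $u=C_1\log T\log\log T$ and $|\lambda|<1/u$, the logarithm of the left side of (3) is at most $C_2\lambda^2T/(1-u|\lambda|)$. For $|\lambda|\ge1/(2u)$, it is trivially at most $|\lambda|T\le2u\lambda^2T$. Hence (3) holds with $\tau=O(\log T\log\log T)$.

### D. Stating Main Results

*Theorem 1:* Under Assumption 2.a, let $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ and $0\le\theta\le1/2$. Then

$$\mathbb E\,\mathcal E(f_T)-\mathcal E^*\le C\Big\{\mathcal D\Big(\frac1{T\eta_T}\Big)+\tau\ell^4\eta_T\Big\}.\tag{4}$$

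Substituting Assumption 1 gives explicit rates.

*Corollary 2:* Under Assumptions 1 and 2.a, let $\theta=\beta/(\beta+1)$ and $\eta_1=\tau^{-1/(\beta+1)}$. Then, for every $T$,

$$\mathbb E\,\mathcal E(f_T)-\mathcal E^*\le C(c_\beta+\ell^4)\,(\tau/T)^{\frac{\beta}{\beta+1}} .$$

If $T$ is known, the choice $\eta_1=(\tau\ell^4)^{-1/(\beta+1)}$ gives the bound $C(1+c_\beta)(\tau\ell^4/T)^{\beta/(\beta+1)}$.

No algorithm, online or batch, improves the power of $\tau$ or of $T$.

*Theorem 3:* Let $V$ be the hinge loss, $0<\beta\le1$ and $1\le\tau\le T$. There are a kernel and finitely many Markov chains, each satisfying Assumption 2.a and Assumption 1 with $c_\beta=1$, such that every estimator $\hat f$ based on $z_1,\dots,z_T$ satisfies

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\ge\tfrac1{32}(\tau/T)^{\frac\beta{\beta+1}}$$

for at least one of the chains.

Our next result holds at every step of every epoch, including the first.

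*Theorem 4:* Under Assumption 2.b, with the step sizes of Theorem 1,

$$\mathbb E\,\mathcal E(f_T)-\mathcal E^*\le C\Big\{\mathcal D\Big(\frac1{T\eta_T}\Big)+\ell^6\eta_T\Big\}.\tag{5}$$

In particular, suppose the empirical risk $\mathcal E$ has a minimizer over $\mathcal H_K$ of norm at most $R$. Then $\eta_t=R\ell^{-3}t^{-1/2}$ gives $\mathbb E\,\mathcal E(f_T)-\min_{\mathcal H_K}\mathcal E\le CR\ell^3/\sqrt T$, for every $n$.

With averaging, no temporal structure is needed.

*Theorem 5:* Under Assumption 2.c, let $\eta_t=\eta>0$ and $\bar f_T=\frac1T\sum_{t=1}^Tf_t$. Then

$$\mathbb E\,\mathcal E(\bar f_T)-\mathcal E^*\le C\Big\{\mathcal D\Big(\frac1{T\eta}\Big)+\tau\ell^4\eta\Big\}.\tag{6}$$

In this generality the averaging cannot be dropped.

*Theorem 6:* Let $V(y,a)=|y-a|$, $T\ge32$ and $\eta_t=\eta\in(0,1]$. There are a kernel and a sample satisfying (3) with $\tau=2$, such that $\mathcal D(\lambda)\le\lambda$ and

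$$\mathbb E\,\mathcal E(f_T)-\mathcal E^*\ge c\,\eta T^{1/3}.$$

On this sample, with $\eta=T^{-1/2}$, the average has error $O(T^{-1/2}\ell^4)$ and the last iterate has error at least $cT^{-1/6}$.

*Remark 1:* Losses of faster growth can be treated by truncating the derivative and clipping the output. Let $[a]_M$ be the projection of $a$ onto $[-M,M]$. Suppose that $V(y,[a]_M)\le V(y,a)$ and that $V(y,\cdot)$ is $c_V$-Lipschitz on $[-M,M]$. For every $p\ge1$, this holds for the $p$-norm hinge loss with $M=1$, and for $|y-a|^p$ with $|y|\le M$. The loss

$$V^\circ(y,a)=\inf_{a'}\{V(y,a')+c_V|a-a'|\}$$

is convex and $c_V$-Lipschitz, and $V(y,[a]_M)\le V^\circ(y,a)\le V(y,a)$. If (1) is run with $V^\circ$, the clipped output therefore satisfies the rescaled bounds (4), (5) and (6) for the original loss.

### E. Classification Problem

Let $Y=\{-1,1\}$, let $\mathcal R$ denote the misclassification probability, and let $\mathcal R^*$ be its minimum. For the hinge loss, $\mathcal R(\operatorname{sign}f)-\mathcal R^*\le\mathcal E(f)-\mathcal E^*$ for every measurable $f$ [6]. Corollary 2 thus bounds the excess misclassification error of $\operatorname{sign}f_T$. The proof of Theorem 3 bounds the same quantity from below, so this rate is also minimax optimal up to logarithmic factors.

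## III. Related Work and Discussion

Regularized online kernel algorithms with dependent samples were studied in [7]–[9]. For general convex Lipschitz losses, the closest results are those of Agarwal and Duchi [3] and Duchi *et al.* [4]. They give the rate $\sqrt{t_{\rm mix}/T}$, up to logarithms, for averaged iterates on a bounded domain. A matching oracle lower bound appears in [4], and Theorem 3 uses the same device of repeating samples. Adaptation to an unknown mixing time is treated in [10].

The bounds of [3] and [4] are vacuous for the autoregression in Example 1, and for expanders with $\log N\ge T$. Theorem 1 gives the i.i.d. exponent in both cases, for the last iterate and without assuming that a minimizer exists. When $t_{\rm mix}$ is comparable to $\tau$, the earlier bounds have smaller logarithmic factors.

Other recent work treats mirror descent for non-ergodic chains [11] and for differentiable objectives with dependent observations [12], as well as kernel ridge regression for chains that contract in a kernel-induced geometry [13]. For batch algorithms, consistency under strong mixing is proved in [14]. The idea of deriving rates from a concentration inequality alone appears in [15], together with covering number conditions. We know of no earlier capacity-independent bound with the optimal exponent for a nonsmooth online algorithm under Assumption 2.a or 2.c.

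For sampling without replacement, Shamir [16] obtained the with-replacement rate for averaged linear predictors on a bounded domain. For general convex Lipschitz functions, random reshuffling has the rate $n^{1/4}T^{-1/2}$, proved for the average in [17] and, up to logarithms, for the last iterate in [18]. With a constant step size, this rate cannot be improved for the average over the last epoch [17], [18]. Theorem 4 removes the factor $n^{1/4}$ from the last-iterate bound for all linear and kernel models.

Theorem 1 also depends on the loss being a function of $f(x)$. The following example, which borrows a penalty from [17], shows that convexity and Lipschitz continuity alone cannot give it.

*Example 3:* Consider the chain on $\{0,1,\dots\}$ that moves from $j\ge1$ to $j-1$, and from $0$ to a fresh draw from its invariant law $\pi(j)=2^{-j-1}$. For centered $h$, its transition operator satisfies $P^mh(j)=h(j-m)\mathbf 1_{j\ge m}$, so $\|P^mh\|_2=2^{-m/2}\|h\|_2$. A vector $\xi_t$ of $d$ independent copies has the same operator norm, and satisfies Assumption 2.a with $\tau=3$.

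Let $T\ge4$, and let $v(\xi)$ be the indicator vector of $\{j:\xi^j\ge T\}$, scaled to unit length if nonzero. Define

$$\phi(w,\xi)=\|(w_j)_{j:\,\xi^j=0}\|-\langle v(\xi),w\rangle,\qquad w\in\mathbb R^d .$$

The first term has mean at least $\|w\|/2$, and $\|\mathbb Ev\|\le2^{-T/2}$. So the risk is at least $\|w\|/4$, and it vanishes at $0$. Run the subgradient method from $0$, using the zero subgradient of the norm at the origin. A coordinate that is moved is not penalized before time $T$, so $w_T=\eta\sum_{t<T}v(\xi_t)$. For large $d$, these are nonnegative unit vectors with high probability, and then $\|w_T\|\ge\eta\sqrt{T-1}$. With $\eta=T^{-1/2}$, the excess risk is bounded away from zero.

Several of our tools are borrowed. The passage from averages to the last iterate is that of [1], following [19]. Gaussian perturbation is standard in PAC-Bayesian margin bounds [20], and was applied to gradient trajectories on independent data in [21]. Mutual information bounds and their chained versions come from [22]–[24]. The principle that an expander step erases a bounded amount of information is familiar from pseudorandomness [25]. The new steps are the decoupling and deviation inequalities for diffusive paths (Propositions 7, 8 and 10), and the argument that feeds them back into the algorithm.

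We have not optimized the powers of $\ell$. We also do not know whether the last iterate attains the rate of Theorem 1 for every exponentially strongly mixing process that is not Markov.

## IV. Proof of Main Results

Write $V_t(f)=V(y_t,f(x_t))$, $\mathcal A(f)=\mathcal E(f)-\mathcal E^*$ and $e_t=\mathbb E\,\mathcal A(f_t)\ge0$. Mutual information is denoted by $\mathsf I$. Auxiliary Gaussian vectors are independent of each other and of the sampling process.

### A. Preliminary Lemmas

The first lemma is the usual one-step inequality. It holds for every realization of the sample, so $f$ may be random.

*Lemma 1:* For every $f\in\mathcal H_K$,

$$\|f_{t+1}-f\|^2\le\|f_t-f\|^2+\eta_t^2+2\eta_t[V_t(f)-V_t(f_t)].\tag{7}$$

Moreover, $\|f_t\|\le\sum_{u<t}\eta_u$.

In Propositions 7, 8 and 10 we may assume that the random functions lie in a fixed finite-dimensional subspace of $\mathcal H_K$, identified isometrically with $\mathbb R^d$. Indeed, projecting onto the first $d$ vectors of an orthonormal basis preserves their hypotheses. Their conclusions do not involve $d$, and pass to the limit by (2) and bounded convergence.

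Let $G$ be a standard Gaussian vector in this subspace. A *test function* is a measurable $h:\mathbb R^d\times Z\to[-1,1]$ with $\int h(w,z)\,d\rho(z)=0$ for every $w$. The next lemma expresses the centered loss through test functions of a noisy argument. It is where we use that the loss depends on $f$ only through $f(x)$.

*Lemma 2:* Let $M,\sigma_0>0$, put $\sigma_j=2^j\sigma_0$, and let $N\ge0$ satisfy $\sigma_N\ge M$. There are a function $H(w,z)$, $2$-Lipschitz in $w$, and test functions $h_0,\dots,h_N$ such that

$$H(w,z)=V(y,w(x))-\mathcal E(w)-[V(y,0)-\mathcal E(0)]\quad\text{if }\|w\|\le M,\tag{8}$$

and, for all $w$ and $z$,

$$\Big|H(w,z)-\sum_{j=0}^N4\sigma_j\,\mathbb E_G\,h_j(w+\sigma_jG,z)\Big|\le2\sigma_0 .\tag{9}$$

Since $z_t$ has law $\rho$, (8) gives $\mathbb E[V_t(F)-\mathcal E(F)]=\mathbb E\,H(F,z_t)$ for every random $F$ with $\|F\|\le M$.

The remaining lemmas are known in substance. See [22] for Lemma 3 and [26] for a general form of Lemma 5.

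*Lemma 3:*

1. If $G$ is standard Gaussian and independent of $(\Delta,A,W)$, then $\mathsf I(\Delta+sG;A\mid W)\le\mathbb E\|\Delta\|^2/(2s^2)$.
2. Let $\Phi$ be bounded, with $\mathbb E\,e^{\lambda\Phi(u,A)}\le e^{v\lambda^2/2}$ for every fixed $u$ and every $\lambda\in\mathbb R$. Then $|\mathbb E\,\Phi(U,A)|\le\sqrt{2v\,\mathsf I(U;A)}$ for every random $U$.

*Lemma 4:* Under Assumption 2.a, let $P$ be the transition kernel and let $0\le q\in L^2(\pi)$. Then

$$\Big\|(q\pi)P^m-\Big(\int q\,d\pi\Big)\pi\Big\|_1\le2\sqrt{\alpha(m)}\,\|q\|_{L^2(\pi)},$$

where $\|\mu\|_1$ denotes the total mass of $|\mu|$.

*Lemma 5:* Let $(\iota_1,\dots,\iota_m)$ be an exchangeable random tuple of distinct elements of $\{1,\dots,n\}$. Let $\mathcal K_j$ be the relative entropy of the law of its first $j$ entries with respect to the uniform law on tuples of $j$ distinct elements. Then $\mathcal K_j/j$ is nondecreasing in $j$.

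### B. Decoupling the Iterate From the Current Sample

The following definition describes the endpoint of a path that moves diffusively.

*Definition 3:* Let $2\le t\le T$ and $b>0$, and let $k$ be the largest integer with $2^k\le t/2$. A random $F\in\mathcal H_K$ is *$(t,b)$-layered* if $\|F\|\le2T\sqrt b$ and $F=\sum_{i=0}^k\Delta_i$, where

$$\Delta_i\text{ is a function of }z_1,\dots,z_{t-2^i},\qquad\mathbb E\|\Delta_i\|^2\le2^ib .$$

The sample is *$\Gamma$-decoupling* if, for all such $t$, $b$ and $F$,

$$\big|\mathbb E[V_t(F)-\mathcal E(F)]\big|\le\Gamma\sqrt b .$$

Note that $k+1\le\min(2\ell,T)$.

*Proposition 7:* Under Assumption 2.a, the sample is $\Gamma$-decoupling with $\Gamma=C\sqrt\tau\,\ell$.

*Proof:* Let $F$ be $(t,b)$-layered. Apply Lemma 2 with $M=2T\sqrt b$, $\sigma_0=\ell\sqrt{b\tau}$, and the least admissible $N$. Then $\sum_{j\le N}\sigma_j\le2\sigma_0+4M$. We must show that $|\mathbb E\,H(F,z_t)|\le C\sigma_0$.

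*Removing the recent layers.* Let $p$ be the least integer with $2^p\ge8\tau\ell$, and put $F'=\sum_{i=p}^k\Delta_i$. Since $H$ is $2$-Lipschitz,

$$|\mathbb E\,H(F,z_t)-\mathbb E\,H(F',z_t)|\le2\sum_{i=0}^{p-1}\sqrt{2^ib}\le C\sigma_0 .$$

If $p>k$, then $F'=0$ and $H(F',z_t)=0$, and we are done. Otherwise put $J=k-p+1$. We claim that, for every test function $h$ and every $\sigma>0$,

$$|\mathbb E\,h(F'+\sigma G,z_t)|\le\frac{4b\tau J^2}{\sigma^2}+\frac JT .\tag{10}$$

Given (10), the proposition follows from (9) and $J\le\min(2\ell,T)$, because

$$|\mathbb E\,H(F',z_t)|\le2\sigma_0+\sum_{j=0}^N4\sigma_j\Big(\frac{16\sigma_0^2}{\sigma_j^2}+\frac JT\Big)\le138\sigma_0+32J\sqrt b\le C\sigma_0 .$$

*Revealing one layer at a time.* Put $s=\sigma/\sqrt J$ and $U_i=\Delta_i+sG_i$ for $p\le i\le k$, with standard Gaussian vectors $G_i$. Then $(\sum_iU_i,z_t)$ has the law of $(F'+\sigma G,z_t)$. For $p-1\le i\le k$, let

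$$t_i=t-2^i,\qquad W_i=(U_k,\dots,U_{i+1}),$$

with $W_k$ empty, and let $\mu_i$ be the law of $(W_i,\xi_{t_i})$. Define

$$\chi_i=\inf_\nu\|\mu_i-\nu\otimes\pi\|_1,$$

where $\nu$ ranges over nonnegative measures of mass at most one. By stationarity, $\chi_k=0$. We show that

$$\chi_{i-1}\le\chi_i+\frac{4b\tau}{s^2}+\frac1T,\qquad p\le i\le k.\tag{11}$$

Fix $i$ and $\nu$, and put $r^2=2^is^2/(4\tau)$. Markov's inequality gives $\mathbb P(\|\Delta_i\|>r)\le4b\tau/s^2$. Let $\gamma_s$ be the law of $sG$, and let $\mathsf N(w,\xi;dv)$ be a conditional law of $\Delta_i$ given $(W_i,\xi_{t_i})=(w,\xi)$. Define

$$q(w,\xi,u)=\int_{\|v\|\le r}\exp\Big(\frac{2\langle u,v\rangle-\|v\|^2}{2s^2}\Big)\mathsf N(w,\xi;dv).$$

The integrand is the density of $v+sG$ with respect to $\gamma_s$, and its square has $\gamma_s$-integral $e^{\|v\|^2/s^2}$. Hence, for all $(w,\xi)$,

$$\int q\,d\gamma_s(u)\le1,\qquad\int q^2\,d\gamma_s(u)\le e^{r^2/s^2}.\tag{12}$$

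The law of $(W_i,\xi_{t_i},U_i)$, restricted to the event $\{\|\Delta_i\|\le r\}$, is $q\cdot(\mu_i\otimes\gamma_s)$. By the first bound in (12), the unrestricted law is within

$$\|\mu_i-\nu\otimes\pi\|_1+4b\tau/s^2\tag{13}$$

of the measure $q\cdot(\nu\otimes\pi\otimes\gamma_s)$.

*Letting the chain forget.* Apply $P^m$, with $m=t_{i-1}-t_i=2^{i-1}$, to the chain coordinate of both measures. This does not increase their distance. The pair $(W_i,U_i)=W_{i-1}$ is a function of the chain up to time $t_i$ and of independent noise. By the Markov property, the first measure therefore becomes $\mu_{i-1}$.

Put $\nu'=(\int q\,d\pi)\cdot(\nu\otimes\gamma_s)$, which has mass at most one. Apply Lemma 4 for each $(w,u)$, then the Cauchy–Schwarz inequality and (12). This shows that the image of the second measure is within

$$2\sqrt{\alpha(m)}\,e^{r^2/(2s^2)}\le2e^{-2^i/(4\tau)+2^i/(8\tau)}\le2e^{-\ell}\le\frac1T$$

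of $\nu'\otimes\pi$. Adding (13) and taking the infimum over $\nu$ proves (11).

Summing (11) shows that $\chi_{p-1}$ is at most the right side of (10). Running the chain from time $t_{p-1}$ to time $t$ preserves each measure $\nu\otimes\pi$ and does not increase distances. Under any such product measure, $h(\sum_iu_i,\zeta(\xi))$ has integral zero. This proves (10). □

*Proposition 8:* Under Assumption 2.b, the sample is $\Gamma$-decoupling with $\Gamma=C\ell^2$.

*Proof:* Let $F$ be $(t,b)$-layered and let $\sigma>0$. Put $J=k+1$ and $s=\sigma/\sqrt J$. Define $U_i$ and $W_i$ as above, now for $0\le i\le k$.

Let $\iota_u$ be the index in the list of the point used at time $u$. Let $A_i$ be the tuple of those $\iota_u$ for which $u\in(t-2^i,t]$ and $u$ lies in the epoch of $t$, and let $m_i$ be its length. It is uniformly distributed over tuples of distinct indices. Put

$$a_i=\mathsf I(W_i,U_i;A_i)/m_i,\qquad a_{k+1}=0 .$$

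We claim that $a_i\le a_{i+1}+b/(2s^2)$. If $m_i<2^i$, then $(W_i,U_i)$ depends only on earlier epochs and on the noise, so $a_i=0$. If $m_i=2^i$, the chain rule and Lemma 3 give

$$a_i\le\mathsf I(W_i;A_i)/m_i+b/(2s^2).$$

For $i=k$, the first term vanishes. For $i<k$, the vector $W_i=(W_{i+1},U_{i+1})$ depends on the sample only up to time $t-2^{i+1}$. So $A_{i+1}$ is exchangeable given $W_i$, and $A_i$ is a subtuple of it. Applying Lemma 5 conditionally on $W_i$ and averaging gives $\mathsf I(W_i;A_i)/m_i\le a_{i+1}$. This proves the claim.

Since $A_0=\iota_t$, we obtain $\mathsf I(U_0,\dots,U_k;\iota_t)\le J^2b/(2\sigma^2)$. By Hoeffding's lemma, part 2 of Lemma 3 applies with $v=1$ to any test function $h$, and yields

$$|\mathbb E\,h(F+\sigma G,z_t)|\le J\sqrt b/\sigma .$$

Use Lemma 2 with $M=2T\sqrt b$, $\sigma_0=\sqrt b$ and $N=\lceil\log_2(2T)\rceil$. It gives $|\mathbb E\,H(F,z_t)|\le(2+4(N+1)J)\sqrt b\le C\ell^2\sqrt b$. □

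### C. Error Decomposition

We use the identity of [1, Lemma 6]. For any real sequence $(a_u)$,

$$a_t=\frac1t\sum_{u=1}^ta_u+\sum_{m=1}^{t-1}\frac1{m(m+1)}\sum_{u=t-m}^t(a_u-a_{t-m}).$$

It holds because the $m$th summand is the mean of the last $m$ terms minus the mean of the last $m+1$ terms. Take $a_u=\eta_ue_u$. Since $\eta_u$ is nonincreasing and $e_u\ge0$,

$$\eta_te_t\le\frac1t\sum_{u=1}^t\eta_ue_u+\sum_{m=1}^{t-1}\frac1{m(m+1)}\sum_{u=t-m}^t\eta_u(e_u-e_{t-m}).\tag{14}$$

Exchanging the order of summation also gives, for $t\le T$,

$$\sum_{m=1}^{t-1}\frac1{m(m+1)}\sum_{u=t-m}^t\frac1u=\sum_{u=1}^{t-1}\frac1{t(t-u)}+\frac{t-1}{t^2}\le\frac{2\ell}t .\tag{15}$$

### D. Proof of Theorems 1 and 4

Both theorems follow from one general statement.

*Theorem 9:* Let the sample be $\Gamma$-decoupling with $\Gamma\ge1$, and let $\eta_t=\eta_1t^{-\theta}$ with $0\le\theta\le1/2$. For every fixed $f_*\in\mathcal H_K$ and every $t\le T$,

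$$e_t\le C\epsilon_t,\qquad\text{where}\quad\epsilon_t=\mathcal A(f_*)+\frac{\|f_*\|^2}{t\eta_t}+\Gamma^2\ell^2\eta_t .$$

*Proof:* Since $\theta\le1/2$, we have $\sum_{u\le t}\eta_u\le2t\eta_t$, and $B_t:=t\eta_t\epsilon_t$ is nondecreasing. Define

$$\delta_t=\max_{s\le t}\big|\mathbb E[V_t(f_s)-\mathcal E(f_s)]\big|,\qquad\Lambda=1+4\max_{t\le T}\frac{\ell\,\delta_t}{\epsilon_t}.$$

The iterates are bounded, so $\Lambda$ is finite. We bound the errors and the increments in terms of $\Lambda$, and then bound $\Lambda$. Since $\eta_u\le\epsilon_u/\ell$,

$$\eta_u(\eta_u+4\delta_u)\le\frac{\Lambda\eta_u\epsilon_u}{\ell}\le\frac{\Lambda B_t}{u\ell},\qquad u\le t\le T.\tag{16}$$

*Bounding the errors.* We have $\mathbb E[V_u(f_*)-V_u(f_u)]\le\mathcal A(f_*)-e_u+\delta_u$. Summing (7) with $f=f_*$ and using (16) gives

$$\mathbb E\|f_{t+1}-f_*\|^2+2\sum_{u=1}^t\eta_ue_u\le\|f_*\|^2+4t\eta_t\mathcal A(f_*)+\Lambda B_t\le5\Lambda B_t.\tag{17}$$

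For $s\le u$, we have $\mathbb E[V_u(f_s)-V_u(f_u)]\le e_s-e_u+2\delta_u$. Summing (7) with $f=f_s$ gives

$$\mathbb E\|f_{t+1}-f_s\|^2+2\sum_{u=s}^t\eta_u(e_u-e_s)\le\frac{\Lambda B_t}\ell\sum_{u=s}^t\frac1u .\tag{18}$$

Insert (17) and (18) into (14) and use (15). This yields $\eta_te_t\le4\Lambda B_t/t$, that is,

$$e_t\le4\Lambda\epsilon_t,\qquad t\le T.\tag{19}$$

*Bounding the increments.* Fix $2\le t\le T$. For $t/2\le u<v\le t$, inequalities (18) and (19) give

$$\mathbb E\|f_v-f_u\|^2\le(v-u)\Big(2\eta_ue_u+\frac{\Lambda B_t}{u}\Big)\le18\Lambda(v-u)\frac{B_t}t .\tag{20}$$

For every $u\le t$, inequality (17) and $\|f_*\|^2\le B_t$ give

$$\mathbb E\|f_u\|^2\le12\Lambda B_t.\tag{21}$$

*Bounding $\Lambda$.* Let $s\le t$, let $k$ be as in Definition 3, and put $s_i=\min(s,t+1-2^i)$. Then $f_s=\sum_{i=0}^k\Delta_i$, where

$$\Delta_k=f_{s_k},\qquad\Delta_i=f_{s_i}-f_{s_{i+1}}\quad(i<k).$$

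Each $\Delta_i$ is a function of $z_1,\dots,z_{t-2^i}$. Put $b=48\Lambda B_t/t=48\Lambda\eta_t\epsilon_t$.

For $i<k$, either $s_i=s_{i+1}$, or $t/2\le s_{i+1}<s_i\le s_{i+1}+2^i$. So (20) gives $\mathbb E\|\Delta_i\|^2\le2^ib$. Since $2^k>t/4$, (21) gives the same bound for $i=k$. Finally, $\|f_s\|\le2t\eta_t\le2T\sqrt b$. Thus $f_s$ is $(t,b)$-layered, and

$$\delta_t\le\Gamma\sqrt{48\Lambda\eta_t\epsilon_t}\le7\sqrt\Lambda\,\epsilon_t/\ell,$$

where we used $\Gamma^2\eta_t\le\epsilon_t/\ell^2$. Also $\delta_1=0$. Therefore $\Lambda\le1+28\sqrt\Lambda$, which gives $\Lambda\le29^2$. The conclusion follows from (19). □

*Proof of Theorems 1 and 4:* Apply Theorem 9 at $t=T$, with $\Gamma$ from Proposition 7 or Proposition 8, and take the infimum over $f_*$. For the last statement of Theorem 4, use $\min_{\mathcal H_K}\mathcal E$ in place of $\mathcal E^*$, so that $\mathcal D(\lambda)\le\lambda R^2$. □

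### E. Proof of Theorem 5

Under Assumption 2.c the bias at a single time need not be small, so we bound its sum along the path. For a sequence $F=(F_1,\dots,F_T)$ of $\mathcal H_K$-valued functions of the sample, put $F_t=0$ for $t\le0$ and define

$$Q(F)=\sup_{m\ge1}\frac1m\sum_{t=1}^T\mathbb E\|F_t-F_{t-m}\|^2 .$$

*Proposition 10:* Under Assumption 2.c, suppose $\|F_t\|\le\eta T$ for all $t$. Then, for every fixed $S\subseteq\{1,\dots,T\}$,

$$\Big|\sum_{t\in S}\mathbb E[V_t(F_t)-\mathcal E(F_t)]\Big|\le2\eta T+16\ell^2\sqrt{\tau TQ(F)} .$$

*Proof:* Let $k=\lceil\log_2T\rceil$ and $J=k+1\le2\ell$. Consider the dyadic subintervals $I$ of $I_*=\{T-2^k+1,\dots,T\}$, and let $\bar F_I$ be the mean of $F_t$ over $I$. Put $u_{I_*}=\bar F_{I_*}$. For any other $I$, with parent $\hat I$, put $u_I=\bar F_I-\bar F_{\hat I}$. Then $F_t=\sum_{I\ni t}u_I$, a sum of $J$ terms.

If $I'$ and $I''$ are left and right siblings of length $m$, Jensen's inequality gives

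$$\|u_{I'}\|^2+\|u_{I''}\|^2=\tfrac12\|\bar F_{I''}-\bar F_{I'}\|^2\le\frac1{2m}\sum_{t\in I''}\|F_t-F_{t-m}\|^2 .$$

Likewise, $\|u_{I_*}\|^2\le2^{-k}\sum_{t\le T}\|F_t-F_{t-2^k}\|^2$. Summing over the $J$ levels gives $\sum_I\mathbb E\|u_I\|^2\le JQ(F)$.

Given $\sigma>0$, let $U_I=u_I+\sigma J^{-1/2}G_I$ and $U=(U_I)_I$. By part 1 of Lemma 3,

$$\mathsf I(U;z_1,\dots,z_T)\le J^2Q(F)/(2\sigma^2).$$

For a test function $h$, put $\Phi=\sum_{t\in S}h(\sum_{I\ni t}U_I,z_t)$. For each fixed value of $U$, condition (3) applies to $\Phi$. Part 2 of Lemma 3 therefore gives

$$\Big|\sum_{t\in S}\mathbb E\,h(F_t+\sigma G,z_t)\Big|=|\mathbb E\,\Phi|\le\frac{J\sqrt{\tau TQ(F)}}\sigma .$$

Lemma 2, with $\sigma_0=\eta$, $M=\eta T$ and $N=k$, now gives the bound $2\eta T+4J^2\sqrt{\tau TQ(F)}$. □

*Proof of Theorem 5:* Let $Q=Q(f_1,\dots,f_T)$, which is finite, and put $\Xi=2\eta T+16\ell^2\sqrt{\tau TQ}$. Delaying a sequence does not increase $Q$. So Proposition 10 holds with right side $\Xi$ for each sequence $(f_{t-i})_t$, $i\ge0$. Fix $f_*\in\mathcal H_K$ and put

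$$B=\|f_*\|^2+2\eta T\mathcal A(f_*)+\eta^2T+2\eta\,\Xi .$$

Summing (7) with $f=f_*$ gives, for $t\le T$,

$$\mathbb E\|f_{t+1}-f_*\|^2+2\eta\sum_{u=1}^te_u\le B.\tag{22}$$

In particular, $\mathbb E\|f_t\|^2\le4B$. Hence, for any $m\ge1$, the terms with $t\le m$ contribute at most $4mB$ to $\sum_t\mathbb E\|f_t-f_{t-m}\|^2$. For $m<t\le T$, inequality (7) gives

$$\|f_t-f_{t-m}\|^2\le\sum_{u=t-m}^{t-1}\big\{\eta^2+2\eta[V_u(f_{t-m})-V_u(f_u)]\big\}.$$

Sum over $t$ and group the terms by $i=u-(t-m)$. For fixed $i$, the index $u$ runs over $S_i=\{i+1,\dots,T-m+i\}$. Apply Proposition 10 on $S_i$ to $(f_{u-i})_u$ and to $(f_u)_u$. With (22), this gives

$$\sum_{t=m+1}^T\mathbb E\|f_t-f_{t-m}\|^2\le\sum_{i=0}^{m-1}\Big\{\eta^2T+2\eta\sum_{u\in S_i}(e_{u-i}-e_u)+4\eta\,\Xi\Big\}\le3mB .$$

Thus $Q\le7B$, and

$$2\eta\,\Xi\le4\eta^2T+32\ell^2\eta\sqrt{7\tau TB}\le B/2+C\tau\ell^4\eta^2T .$$

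It follows that $B\le C\{\|f_*\|^2+\eta T\mathcal A(f_*)+\tau\ell^4\eta^2T\}$. By convexity and (22), $\mathbb E\,\mathcal A(\bar f_T)\le B/(2\eta T)$. Taking the infimum over $f_*$ proves (6). □

### F. Proof of the Lower Bounds

*Proof of Theorem 3:* Put

$$n=T/\tau,\qquad\epsilon=\tfrac18n^{-\beta/(\beta+1)},\qquad d=\lfloor n^{(1-\beta)/(1+\beta)}\rfloor .$$

Let $X=\{1,\dots,d\}$ and $K(x,x')=\mathbf 1_{x=x'}$. For $\omega\in\{-1,1\}^d$, let $\rho_\omega$ make $x$ uniform and set $y=\omega_x$ with probability $(1+\epsilon)/2$. The function $\omega$ minimizes the risk and has squared norm $d$, while $0$ has excess risk $\epsilon$. Hence

$$\mathcal D(\lambda)\le\min(\lambda d,\epsilon)\le\lambda^\beta d^\beta\epsilon^{1-\beta}\le\lambda^\beta .$$

The chain starts from $\rho_\omega$. At each step it draws a fresh point from $\rho_\omega$ with probability $1/\tau$, and otherwise stays where it is. Then $\alpha(m)\le(1-1/\tau)^m\le e^{-m/\tau}$, and the expected number of draws is at most $2n$.

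Revealing the times of the draws can only increase relative entropy. So if $\omega$ and $\omega'$ differ in one coordinate, the relative entropy between the two laws of the sample is at most

$$2n\cdot\frac\epsilon d\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6n\epsilon^2}d\le\frac3{16}.$$

By Pinsker's inequality, the probabilities of any event under these laws differ by less than $1/2$. For uniformly random $\omega$, we thus have $\mathbb P(\operatorname{sign}\hat f(x)\ne\omega_x)\ge1/4$ for each $x$. Each such error adds $\epsilon/d$ to the excess misclassification error, which is at most the excess hinge risk. Both therefore have mean at least $\epsilon/4$ for some $\omega$. □

*Proof of Theorem 6:* Let $X$ be the unit sphere of $\mathbb R^d$ and $K(x,x')=(1+\langle x,x'\rangle)/2$. Under $\rho$, let $x$ be uniform and $y=\eta/4$. The constant function $\eta/4$ has risk zero and squared norm $\eta^2/8$, so $\mathcal D(\lambda)\le\lambda$.

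Let $m_0=\lfloor(T/4)^{1/3}\rfloor\ge2$. Choose $m\in\{m_0-1,m_0\}$ so that $n=T-1-m$ is even. Then $m^3\le n$. Let $\Sigma$ be the symmetric $T\times T$ matrix with unit diagonal whose only other nonzero entries are

$$\Sigma_{ut}=\Sigma_{tu}=(-1)^um/n,\qquad u\le n<t\le n+m .$$

The off-diagonal block has norm $\sqrt{m^3/n}\le1$, so $\Sigma$ is positive semidefinite.

Take a $d\times T$ matrix with independent $N(0,\Sigma)$ rows, and let $x_1,\dots,x_T$ be its normalized columns. Each of the groups $(x_t)_{t\le n}$ and $(x_t)_{t>n}$ consists of independent uniform points. By Example 2, (3) holds with $\tau=2$. As $d\to\infty$, $\langle x_u,x_t\rangle\to\Sigma_{ut}$ in probability.

The algorithm gives

$$f_t(x)=\frac\eta2\sum_{u<t}s_u(1+\langle x_u,x\rangle),$$

where $s_u=1$ if $f_u(x_u)\le\eta/4$, and $s_u=-1$ otherwise. First replace the inner products by their limits. For $t\le n$, the values $f_t(x_t)$ alternate between $0$ and $\eta/2$, so $s_t=(-1)^{t+1}$. For $n<t\le n+m$, induction gives $f_t(x_t)=\frac\eta2(t-1-n-m)<0$, so $s_t=1$.

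All these values differ from the threshold $\eta/4$ by at least $\eta/4$. For large $d$, the actual signs are therefore the same with probability at least $1/2$. On that event, $f_T$ has mean $\eta m/2$ over the sphere, and Jensen's inequality gives $\mathcal E(f_T)\ge\eta m/2-\eta/4\ge\eta m/4$. Since $m\ge cT^{1/3}$, the theorem follows. □

## Appendix

*Proof of Lemma 1:* By (2), the $t$th update has norm at most $\eta_t$, which gives the second claim. Expanding the square and using the reproducing property,

$$\|f_{t+1}-f\|^2\le\|f_t-f\|^2+\eta_t^2+2\eta_tV'_-(y_t,f_t(x_t))\,(f(x_t)-f_t(x_t)).$$

By convexity, the last term is at most $2\eta_t[V_t(f)-V_t(f_t)]$. □

*Proof of Lemma 2:* Put

$$v(w,z)=V(y,[w(x)]_M)-V(y,0),\qquad H(w,z)=v(w,z)-\int v(w,\cdot)\,d\rho .$$

Since $|w(x)|\le\|w\|$, the function $H$ is $2$-Lipschitz in $w$, is bounded by $2M$, and satisfies (8).

Let $S_\sigma H(w,z)=\mathbb E_G\,H(w+\sigma G,z)$. For each $x$, the value $G(x)=\langle G,K_x\rangle$ is a centered normal variable of variance at most one, whatever the dimension. Hence $|S_\sigma H-H|\le2\sigma$ everywhere. Define

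$$4\sigma_jh_j=H-S_{\sqrt3\sigma_j}H\quad(j<N),\qquad4\sigma_Nh_N=H .$$

These are test functions. Since $S_{\sigma_j}S_{\sqrt3\sigma_j}=S_{\sigma_{j+1}}$, the sum in (9) telescopes to $S_{\sigma_0}H$, which is within $2\sigma_0$ of $H$. □

*Proof of Lemma 3:* The conditional mutual information is at most the mean relative entropy of the law of $\Delta+sG$, given $(A,W)$, with respect to any fixed measure. Take the law of $sG$ as that measure. The law of $v+sG$ has relative entropy $\|v\|^2/(2s^2)$ with respect to it, and convexity gives part 1.

For part 2, apply the Donsker–Varadhan inequality to the joint law of $(U,A)$ and the product of its marginals. It gives $\lambda\,\mathbb E\,\Phi(U,A)\le\mathsf I(U;A)+v\lambda^2/2$ for all real $\lambda$. Now optimize over $\lambda$. □

*Proof of Lemma 4:* The left side equals $\sup_{|g|\le1}|\operatorname{Cov}(q(\xi_1),g(\xi_{1+m}))|$. For $a>0$, write $q=\min(q,a)+(q-a)_+$. Integrating the definition of $\alpha(m)$ over level sets bounds the covariance of the first part by $2a\,\alpha(m)$. Since $(q-a)_+\le q^2/(4a)$, the second part contributes at most $\|q\|_{L^2(\pi)}^2/(2a)$. Now optimize over $a$. □

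*Proof of Lemma 5:* Since $\mathcal K_0=0$, it suffices to show that $\mathcal K_j$ is convex in $j$. Fix $1\le j<m$ and condition on the first $j-1$ entries, which leaves $n'=n-j+1$ possible values. The next two entries $A$ and $B$ have a common conditional law $p$.

The event $\{A\ne B\}$ has probability one under their joint law. Under $p\otimes p$ it has probability $1-\sum_ap(a)^2\le1-1/n'$. By the data processing inequality, $\mathsf I(A;B)\ge\log\frac{n'}{n'-1}$. In terms of Shannon entropy $\mathsf H$, this reads

$$\log(n'-1)-\mathsf H(B\mid A)\ge\log n'-\mathsf H(A).$$

Averaging over the first $j-1$ entries gives $\mathcal K_{j+1}-\mathcal K_j\ge\mathcal K_j-\mathcal K_{j-1}$. □
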